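# Risk Matching and Uniform Regulation in Financial Networks with Gaussian Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how correlated investments become when banks linked by debts choose them. Each bank has a given smooth return distribution and chooses nonnegative loadings on Gaussian risk factors. In any network, the largest number of distinct risks that survive in equilibrium equals the largest number of disjoint "insulated" groups of banks. If the network is strongly connected and banks share a stand-alone default probability in $(0,1)$, that number is one: every equilibrium is perfectly correlated. With normal returns and losses from default bounded away from zero, small gains from specializing leave pure equilibria almost perfectly correlated, unless contagion pushes some bank's default probability well above the common level. The bounds do not depend on the size or shape of the network. Finally, with fixed bankruptcy costs and banks that differ only in scale and network position, a uniform cap on risky investment achieves the first best in every strongly connected network.

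## 1 Introduction

When many banks fail at once, either some of them brought down the others or they had all made the same bets. Jackson and Pernoud (2025), following Lazear, call these possibilities dominoes and popcorn, and show that the first creates a motive for the second. A bank's owners gain less from a high return when its debtors have failed, so they want their good and bad states to line up with those of their counterparties. This is *risk matching*. Jackson and Pernoud also show that optimal regulation is very sensitive to correlation, and can require treating identical banks differently.

What is missing is a prediction of the correlation that banks choose. In their model of indivisible assets with two possible returns, perfect correlation is an equilibrium under weak conditions. Their uniqueness result (Proposition 4) assumes that a bank's gain from a high return rises strictly with the number of other banks that have one, whichever banks those are. That leaves little room for network structure, and their analysis of regulation holds correlation fixed. It remains open whether a motive that operates between neighbors can synchronize a large sparse system, which networks let different risks coexist, and how regulation affects the answer.

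We address these questions when portfolios are divisible and returns are continuous. Banks choose nonnegative loadings on Gaussian risk factors, which changes their correlations but not their individual return distributions. The network is given, and bankruptcy costs may be discontinuous. There are three main results.

First, we characterize how much diversity any network can sustain. A group of banks is *insulated* if, when its members hold the same portfolio, the returns of other banks never decide whether they survive. The largest number of distinct risks in equilibrium is exactly the largest number of disjoint insulated groups. The same number bounds the limit of gradual best-response adjustment. Under a common solvency standard that leaves some default risk, a group is insulated only if it has no claims on other banks. A strongly connected network then ends up holding a single risk, however small its debts and however long its chains. Unequal standards can prevent this in a ring, but not in the cores studied by Jackson and Pernoud, as long as every bank keeps some default risk.

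Second, the conclusion does not rest on banks being otherwise indifferent among risks. Suppose that returns are normal, that each bank gains up to $\alpha$ from specializing, and that the network is strongly connected through debts on which default causes a loss of some minimum size. Under a common standard, every pure equilibrium then features dominoes or popcorn. Either some bank's default probability is well above the standard, or *all* correlations are $1-O(\alpha^2)$ and banks fail together except with probability exponentially small in $1/\alpha^2$. The constants do not depend on the number of banks, their degrees, or the distances between them.

Finally, we revisit optimal regulation with fixed bankruptcy costs. If banks differ only in scale and network position, a uniform cap on risky investment achieves the first best in every equilibrium of every strongly connected network. The regulator needs neither centrality measures nor asymmetric rules, because risk matching removes all contagion.

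**Related Literature:** Incentives to correlate also appear in Acharya and Yorulmazer (2007) and Acharya (2009), and in networks in Elliott, Georg, and Hazell (2021) and Shu (2025). Banerjee and Feinstein (2020) show that comonotonic returns maximize total bank equity when there are no bankruptcy costs. They conjecture that a bank facing comonotonic counterparties wants to join them, which Lemma 2 confirms for our return distributions. We know of no earlier characterization, for arbitrary debt networks, of when perfect correlation is the only outcome. Beale et al. (2011) study the social value of diversity across banks. Elsinger, Lehar, and Summer (2006) find that common exposures cause far more defaults than contagion does, a pattern that here is produced by the network itself.

Our shrinking-cone argument adapts the shrinking convex hulls of Moreau (2005), who studies nonlinear versions of DeGroot's (1974) averaging model. Here the averaging is derived from limited liability. Insulated groups play a role like that of the cohesive sets of Morris (2000). The proofs also borrow the stop-loss decomposition for comonotonic risks (Dhaene et al., 2002), two-point rearrangement (Baernstein and Taylor, 1976), and the first-exit symmetry behind Lévy's maximal inequality.

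## 2 A Model of Interbank Debts and Portfolio Composition

### 2.1 Debts and Defaults

There are $n\ge2$ banks. Bank $j$ owes $D_{ij}\ge0$ to $i$, where $i=0$ stands for outside creditors and $D_{ii}=0$. Bank $i$ has interbank assets $D_i^A=\sum_{j\ge1}D_{ij}$ and liabilities $D_i^L=\sum_{j\ge0}D_{ji}>0$. Its outside investments pay $x_i$.

A bank with total assets $X$ repays a fraction $g_i(X)\in[0,1]$ of each debt. The function $g_i$ is nondecreasing and right-continuous, and equals one if and only if $X\ge D_i^L$. Jackson and Pernoud's bankruptcy cost $\chi+aX$ gives $g_i(X)=((1-a)X-\chi)^+/D_i^L$ for $X<D_i^L$. Costless default (Eisenberg and Noe, 2001) and zero recovery are also covered.

The fractions repaid are the greatest solution of
$$
y_i=g_i\Big(x_i+\sum_jD_{ij}y_j\Big). \tag{1}
$$
This is the decreasing limit of the iterates that start from full payment, and it is nondecreasing in $x$. Bank $i$ is *solvent* if $y_i=1$ and *defaults* otherwise.

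Its *stand-alone net worth* is $x_i+D_i^A-D_i^L$. A bank with negative stand-alone net worth defaults, and if there is no such bank then nobody defaults.

### 2.2 Banks' Choice of Risks

Let $Z$ be a vector of $K\ge n$ independent standard normal factors. A *portfolio* is a vector $v_i\in\mathbb R^K_+$ of Euclidean length one. It determines the bank's *score* and return:
$$
t_i=v_i\cdot Z,\qquad x_i=f_i(t_i).
$$
Each $f_i$ is continuously differentiable, with $0<f_i'(t)\le ce^{c|t|}$ for some $c$. Examples include normal returns, lognormal returns, and Vasicek's (2002) distribution for a loan book.

The function $f_i$ describes how much risk the bank takes, and Section 5 derives it from a regulatory cap. The portfolio describes which risk it takes. Scores have correlation $v_i\cdot v_j$, and investments are *perfectly correlated* if all banks hold the same portfolio.

Let $p_i$ be the probability that Bank $i$'s stand-alone net worth is negative. There is a *common standard* if all $p_i$ equal the same $p\in(0,1)$.

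Banks choose portfolios simultaneously to maximize expected equity,
$$
U_i=\mathbb E\Big[\Big(x_i+\sum_jD_{ij}y_j-D_i^L\Big)^+\Big].
$$

## 3 A Motivating Example

Six banks form a ring. Each owes 1 to both neighbors, and a defaulting bank pays nothing. Bank $i$'s stand-alone net worth is $z_i+t_i$. Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

Start with the common standard $z_i=2$. Suppose that Banks 1, 2, 3 hold one factor and Banks 4, 5, 6 hold another. When Bank 3 is barely solvent on its own, a default by Bank 4 brings it down. A small tilt toward the second factor gives Bank 3 a first-order gain, while the mismatch with its own group costs only a second-order amount. So this is not an equilibrium. Corollary 1 shows that no compromise is one either. In every equilibrium all six banks hold the same portfolio, and they fail together with probability $\Phi(-2)\approx2.3\%$.

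Now leave Banks 2 and 5 at $z_i=2$ and tighten the other four to $z_i=3$. Give Banks 1, 2, 3 a common score $s$. If $s>-2$, then Banks 1 and 3 can each absorb the default of their outside neighbor, and all three survive. If $s<-2$, then Bank 2 fails and takes the other two with it. The other group no longer matters, and there is no gain from matching it.

It is now an equilibrium for the two groups to hold independent factors (Proposition 1). Each bank still fails with probability $\Phi(-2)$, but all six fail together with probability $\Phi(-2)^2\approx0.05\%$.

## 4 Equilibrium Correlation

### 4.1 A General Characterization

A set of banks $A$ *shields* $i\in A$ if there is a threshold $\tau_i\in[-\infty,\infty]$ with the following property. Whenever all members of $A$ have the same score $s$, Bank $i$ is solvent if $s>\tau_i$ and defaults if $s<\tau_i$, whatever the scores of the banks outside $A$.

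A nonempty set is *insulated* if it shields all its members. By monotonicity, the set of all banks is insulated. Define
$$
\kappa=\text{the largest number of pairwise disjoint insulated sets.}
$$
This number depends only on the debts, the recovery rules, and the return distributions.

Call Bank $i$ *indifferent* if $\{i\}$ is insulated, as when it has no interbank claims. Such a bank gets the same payoff from every portfolio. An *equilibrium* is a Nash equilibrium, possibly mixed, in which indifferent banks do not randomize.

The portfolios in the supports of banks' strategies generate a convex cone. We call the portfolios on its extreme rays *extreme*. Every portfolio held is a nonnegative combination of these, so they count the distinct risks in the system.

We also consider *gradual adjustment*. Fix $\gamma\in(0,1)$. At each date, every bank picks a best response $u_i$ to the current portfolios, with $u_i=v_i$ if its own portfolio is already one. It then moves to
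$$
\frac{(1-\gamma)v_i+\gamma u_i}{\|(1-\gamma)v_i+\gamma u_i\|}. \tag{2}
$$

**Proposition 1.** *In the model of Section 2, for any network:*

*(i) Every equilibrium has at most $\kappa$ extreme portfolios, and each is held with certainty by an insulated set.*

*(ii) Given any $\kappa$ disjoint insulated sets, there is an equilibrium in which they hold $\kappa$ independent factors. It is in pure strategies if the sets cover all banks.*

*(iii) Under gradual adjustment from any starting point, the cone generated by banks' portfolios decreases to a cone with at most $\kappa$ extreme portfolios.*

*Moreover, the following are equivalent: $\kappa=1$; every equilibrium is perfectly correlated; gradual adjustment always converges to perfect correlation.*

The idea is to look at the banks that hold an extreme portfolio. There is one direction in which they can tilt toward all other banks at once. The tilt shifts returns into states where those banks do well, so it is strictly profitable unless those banks never matter for solvency. Each extreme portfolio therefore needs its own insulated set.

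### 4.2 Common Standards and Core-Periphery Networks

Call a network *rooted* if there is a bank from which every other bank can be reached by following debts from debtor to creditor. Strongly connected networks are rooted.

**Corollary 1.** *Under a common standard, a nonempty set is insulated if and only if it has no claims on banks outside it. Hence every equilibrium is perfectly correlated if and only if the network is rooted. In that case, all banks default with probability $p$ and none defaults otherwise.*

The sizes of debts and of bankruptcy costs play no role. In these equilibria no bank ever fails because of another, so data on failures would show only common exposures. Yet the debts are what rule out independent investments.

In some networks, unequal standards cannot change the outcome.

**Corollary 2.** *Suppose that any two banks have a debtor in common or a debt between them. If $0<p_i<1$ for all $i$, then every equilibrium is perfectly correlated, however the $p_i$ differ.*

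This covers the cliques and nested-split cores of Jackson and Pernoud, where some core bank owes something to every other. Their peripheral banks make no investments and act as outside creditors.

### 4.3 Gains from Specialization: Popcorn or Dominoes

Banks may have their own reasons to favor particular risks, and small differences could add up over long distances. Suppose that each bank in a chain copied its debtor and added weight $\alpha$ on a factor of its own. Banks $\ell$ steps apart would have correlation $(1+\alpha^2)^{-\ell/2}$, which vanishes with distance. We show that equilibrium allows such drift only at the price of substantial contagion.

Let returns be normal, with stand-alone net worth $\sigma_i(z_i+t_i)$. Bank $i$ now maximizes
$$
U_i+\sigma_i\,b_i\cdot v_i,\qquad b_i\in\mathbb R^K_+,\quad\|b_i\|\le\alpha,
$$
where $b_i$ lists its private benefits from the different factors.

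Given $\delta>0$, a debt to Bank $i$ is *significant* if the debtor's default always costs $i$ at least $\delta\sigma_i$. With bankruptcy cost $\chi+aX$, the debt $D_{ij}$ is significant if $D_{ij}\min\{1,a+\chi/D_j^L\}\ge\delta\sigma_i$.

**Proposition 2.** *Fix $0<\beta<\delta\le z$. There is a constant $C$, depending only on $(\beta,\delta,z)$, for which the following holds. Suppose that returns are normal with $z_i\le z$ for all $i$, that the significant debts form a strongly connected network, and that either*

*(a) $\beta<\delta/2$; or*

*(b) the pairs of banks with significant debts to each other form a connected graph on all banks, and $\alpha\le1/(C\log^2n)$.*

*Then every pure equilibrium has at least one of the following properties.*

***Dominoes:*** *Some bank defaults with probability greater than $\Phi(\beta-z)$.*

***Popcorn:*** *Any two banks' returns have correlation at least $1-C\alpha^2$, and the probability that some but not all banks default is at most $Ce^{-1/(C\alpha^2)}$.*

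To interpret the first property, take a common standard of $0.1\%$, so that $z\approx3.09$, and let $\delta=1$. With $\beta=0.45$, it says that contagion more than quadruples some bank's default probability. With $\beta=0.9$, the multiple exceeds fourteen.

Case (a) places no restriction on $n$. Case (b) allows $n$ to be exponentially large in $\alpha^{-1/2}$, and its range of $\beta$ cannot be extended. The second equilibrium of Section 3 has $\alpha=0$, $z=3$ and $\delta=1$, and satisfies neither property at $\beta=\delta$.

The proof starts from the bank with the most concentrated portfolio. Its first-order condition implies that its fate is almost determined by its own score. But when it is near insolvency, so are all banks with similar portfolios, and together they can pass along a default from arbitrarily far away. If scores drifted apart along the network, the first large deviation would be downward half of the time, and that default would travel back to the original bank. Its fate would then depend on other banks after all.

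Payoffs are not concave, so pure equilibria are not guaranteed to exist. The next result shows that they do for small $\alpha$, and that popcorn is then the property that holds.

**Proposition 3.** *Fix $K$, normal returns with $z_i=z>0$ for all $i$, and a network whose significant debts are strongly connected for some $\delta>0$. For every $\varepsilon>0$, if $\alpha$ is small enough then a pure equilibrium exists, and in every pure equilibrium each bank defaults with probability at most $\Phi(-z)+\varepsilon$.*

## 5 Regulation When Banks Choose Their Correlation

We now let banks choose the amount of risk as well, with no private benefits. Bank $i$ has capital $e_i>0$ and net liabilities $D_i^L-D_i^A=e_iD_0$, where $0<D_0<1+r$. It puts a share $q_i\in[0,1]$ in a risky portfolio $v_i$ and the rest in a safe asset:
$$
x_i=e_i\big[(1-q_i)(1+r)+q_if(v_i\cdot Z)\big].
$$
The function $f$ satisfies the conditions of Section 2.2, and the risky return has mean $\mu>1+r$.

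The regulator caps each $q_i$ and cannot restrict $v_i$. Banks then choose $(q_i,v_i)$ simultaneously. As in Jackson and Pernoud's core-periphery analysis, default has a fixed social cost, here $\chi_i\ge0$. Welfare is total expected returns less expected bankruptcy costs.

Let $p(q)$ be the stand-alone default probability at risky share $q$. A bank without counterparties would contribute
$$
W_i(q)=e_i\big[(1-q)(1+r)+q\mu\big]-\chi_i\,p(q).
$$
This function is upper semicontinuous, so the maxima below exist.

**Proposition 4.** *In this setting:*

*(i) In any rooted network, a uniform cap $q$ admits an equilibrium, and every equilibrium yields welfare $\sum_iW_i(q)$.*

*(ii) No risky shares and no dependence structure yield more than $\sum_i\max_qW_i(q)$. Thus, if $\chi_i/e_i$ is the same for all banks, one uniform cap achieves the first best in every equilibrium of every rooted network.*

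*(iii) Suppose that $f$ is bounded and defaulting banks pay nothing. For arbitrary $\chi_i$, no fixed profile of caps guarantees more than $\max_q\sum_iW_i(q)$ across all rooted networks with the given net liabilities.*

Under a uniform cap, banks arrange to be hit by their counterparties only in states where they would have failed anyway. The network externality disappears, and the regulator is left with a one-bank problem. When bankruptcy costs per unit of capital differ, knowing a rooted network is worth at most
$$
\sum_i\max_qW_i(q)-\max_q\sum_iW_i(q),
$$
which involves no interbank debts.

This does not contradict Jackson and Pernoud's finding that asymmetric regulation can be optimal, since their banks cannot raise correlation beyond a given level. Proposition 4 shows that the gain from asymmetry is absent when identical banks can match risks freely and continuously.

## 6 Discussion

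### 6.1 The Role of the Assumptions

Divisible portfolios and continuous returns are what allow a small, profitable tilt. With indivisible two-valued assets, Jackson and Pernoud note that partially correlated equilibria can exist. Our proofs also use Gaussian factors, nonnegative loadings, a fixed network, and the best clearing payments.

Proposition 2 is uniform in the size of the network, but it does not exclude dominoes. The threshold for $\alpha$ in Proposition 3 does depend on the network. We have not shown that pure equilibria exist for all $\alpha$.

### 6.2 Concluding Remarks

The first best in Proposition 4 has all banks failing at once. That is harmless when bankruptcy costs add up across banks, but not if simultaneous failures carry an extra cost. A regulator who wants diversity must then restrict the composition of portfolios or create disjoint insulated sets. A common standard cannot create them in a rooted network, while unequal standards sometimes can, as in Section 3. This is a new reason to treat identical banks differently: it can stop the spread of investment choices from one bank to the next.

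## Appendix A: Proofs

Let $S_i$ be the event that Bank $i$ is solvent, $1_{S_i}$ its indicator, and $\mathbf 1$ the vector of ones. We begin with four lemmas.

**Lemma 1.** *There is a bounded nonincreasing function $R_i$ of the other banks' returns such that $i$ is solvent if and only if $x_i\ge R_i$, and its equity is $(x_i-R_i)^+$.*

*Proof.* Let $\hat y$ be the greatest solution of (1) when the $i$-th equation is replaced by $y_i=1$. It does not depend on $x_i$, it is nondecreasing in the other returns, and $\hat y\ge y$. Put $R_i=D_i^L-\sum_jD_{ij}\hat y_j$. If $x_i\ge R_i$, then $\hat y$ solves (1), so $\hat y=y$ and equity is $x_i-R_i$. Otherwise $i$ cannot pay in full under $\hat y$, and hence cannot under $y$. ∎

We also regard $R_i$ as a function of scores. Payoffs and the vectors $\mathbb E[Z1_{S_i}]$ are continuous in the profile of portfolios. To see this, let $G$ be a bounded monotone function of scores, and let $V$ be the matrix with rows $v_j$. Since $v_j\cdot\mathbf1\ge1$, for fixed $Z$ and $\varepsilon>0$ we have
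$$
V(Z-\varepsilon\mathbf1)\le V'Z\le V(Z+\varepsilon\mathbf1)
$$
for $V'$ near $V$. On each line parallel to $\mathbf1$, the function $G(VZ)$ has only countably many discontinuities. So $G(V'Z)\to G(VZ)$ almost surely as $V'\to V$, and dominated convergence applies.

**Lemma 2.** *If $A$ shields $i$ and all members of $A$ hold $v$, then $v$ is a best response for $i$, whatever the other banks do.*

*Proof.* Let $T=v\cdot Z$ and $c=\lim_{s\to\tau_i}f_i(s)$. Suppose that $T>\tau_i$, and lower the score of all members of $A$ to some $s\in(\tau_i,T)$. This weakly raises $R_i$ and leaves $i$ solvent, so the original $R_i$ is at most $f_i(s)$. Hence $R_i\le c\le x_i$. In the same way, $x_i\le c\le R_i$ when $T<\tau_i$. Thus $c$ is finite, and almost surely
$$
(x_i-R_i)^+=(x_i-c)^++(c-R_i)^+.
$$
Any other return $x_i'$ satisfies $(x_i'-R_i)^+\le(x_i'-c)^++(c-R_i)^+$. If $x_i'$ has the distribution of $x_i$, the two right-hand sides have the same expectation, however $x_i'$ depends on other returns. ∎

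**Lemma 3.** *Suppose that $i$ is not indifferent, and let $v$ be a best response to possibly mixed strategies. Then $v$ lies in the cone generated by the supports of the other banks' strategies. Moreover, for every $h$ orthogonal to $v$,*
$$
\mathbb E\big[f_i'(v\cdot Z)\,(h\cdot Z)\,1_{S_i}\big]\le0. \tag{3}
$$

*Proof.* The open intervals $(\inf f_i,\sup f_i)$ and $(\inf R_i,\sup R_i)$ intersect. Otherwise $R_i$ is constant, or $i$ is always solvent, or it is never solvent, and in each case $i$ is indifferent.

Temporarily let $i$ choose any unit vector, and take one, $u$, outside the cone. The cone is closed, so it can be separated from $u$. Adding a small multiple of $\mathbf1$ to the separating vector gives a unit vector $h$ with $h\cdot u<0$ and $h\cdot v_j>0$ for all $v_j$ in the others' supports.

Let a star denote reflection in the hyperplane orthogonal to $h$, and fix a realization of the others' portfolios. For $h\cdot Z>0$, put $x=f_i(u\cdot Z)$ and $x^*=f_i(u\cdot Z^*)$. Let $R$ and $R^*$ be the values of $R_i$ at $Z$ and $Z^*$. Then $x<x^*$ and $R\le R^*$. The gain from replacing $u$ by $u^*$ is the integral over $\{h\cdot Z>0\}$ of
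$$
(x^*-R)^++(x-R^*)^+-(x-R)^+-(x^*-R^*)^+,
$$
which equals the length of $[x,x^*]\cap[R,R^*]$. As $Z$ moves to infinity in direction $h$, these intervals expand to cover the two open intervals above. So the gain is strictly positive.

Every maximizer over the unit sphere therefore lies in the cone, and is feasible. Hence $v$ is such a maximizer. For a unit vector $h$ orthogonal to $v$, Lemma 1 implies that moving to $u=v\cos\theta+h\sin\theta$ gains at least $\mathbb E[(f_i(u\cdot Z)-f_i(v\cdot Z))1_{S_i}]$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives (3). ∎

**Lemma 4.** *Fix a pure profile, let $A$ be the set of banks holding $v$, and let $i\in A$. Suppose that $h\ne0$, $h\cdot v=0$, and $h\cdot v_j>0$ for all $j\notin A$. Then the expectation in (3) is nonnegative, and it is zero only if $A$ shields $i$.*

*Proof.* Along a line in direction $h$, the common score of $A$ is constant and all other scores increase from $-\infty$ to $\infty$. So $1_{S_i}$ is nondecreasing on the line. The expectation conditional on the line is nonnegative, and it is positive unless $1_{S_i}$ is constant there.

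If the overall expectation is zero, then for almost every $s$ there is a line with common score $s$ on which $1_{S_i}$ is constant. Any vector of outside scores lies, coordinatewise, between two points of that line. So at almost every common score, $i$'s solvency does not depend on outside scores. Let $\tau_i$ be the infimum of those scores at which $i$ is solvent. By monotonicity it is the required threshold. ∎

**Proof of Proposition 1:** (i) Let $M$ be the union of the supports. If $M$ is a single point there is nothing to prove. Otherwise, rescale its elements to have coordinates summing to one, and take their convex hull, which is compact. An exposed point of the hull corresponds to some $v\in M$ for which there is an $h$ with $h\cdot v=0<h\cdot u$ for all other $u\in M$.

Let $A$ be the set of banks that choose $v$ with certainty. Take any $i$ with $v$ in its support. By continuity, $v$ is a best response for $i$. We claim that $A\cup\{i\}$ shields $i$ and that $A$ is nonempty.

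If $i$ is indifferent, every set containing $i$ shields it, and $i\in A$ because it does not randomize. If not, (3) and Lemma 4 imply that the expectation in (3) is zero for almost every realization of the others' choices. With positive probability, no bank outside $A\cup\{i\}$ chooses $v$. So $A\cup\{i\}$ shields $i$. Since $\{i\}$ does not, $A$ is nonempty.

Applying the claim to each member of $A$ shows that $A$ is insulated. Different exposed points give disjoint sets, so there are at most $\kappa$ of them. The exposed points of a compact convex set are dense in its extreme points (Rockafellar, 1970, Theorem 18.6), so there are no other extreme points.

(ii) Assign a different factor to each of the $\kappa$ sets. None of the remaining banks is indifferent, since $\kappa$ is maximal. Their game has compact strategy sets and continuous payoffs, so it has a mixed equilibrium (Glicksberg, 1952). By Lemma 2, the members of the insulated sets are best responding too.

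(iii) Let $\mathcal C_\ell$ be the cone at date $\ell$. Indifferent banks stay put by Lemma 2, and the best responses of the others lie in $\mathcal C_\ell$ by Lemma 3. So the cones decrease to $\mathcal C=\bigcap_\ell\mathcal C_\ell$.

By a diagonal argument, choose dates $\ell_m\to\infty$ such that, for every $k\ge0$, the portfolios and chosen best responses at dates $\ell_m+k$ converge, to $\bar v^k$ and $\bar u^k$. These limits obey (2) and lie in $\mathcal C$, and $\bar u_i^k$ is a best response to $\bar v^k_{-i}$. At every date, any $w\in\mathcal C$ is a nonnegative combination of the current portfolios with total weight at most $w\cdot\mathbf1$. Passing to the limit shows that each profile $\bar v^k$ generates $\mathcal C$.

Suppose that $\mathcal C$ is not a single ray. Let $v$ be one of its extreme portfolios, and let $A_k=\{i:\bar v_i^k=v\}$, which is nonempty. If $i\in A_{k+1}$, then (2) and extremality force $\bar v_i^k=\bar u_i^k=v$. So the sets $A_k$ decrease, and $A_{k+1}=A_k$ for some $k$. At that $k$, the portfolio $v$ is a best response for every member of $A_k$.

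Since $\mathcal C$ is a pointed polyhedral cone, some $h$ vanishes on $v$ and is positive on all its other portfolios. Lemmas 3 and 4 show that $A_k$ is insulated. The sets $A_0$ of different extreme portfolios are disjoint, so there are at most $\kappa$ extreme portfolios.

If $\kappa=1$, then (i) and (iii) give perfect correlation and convergence to it. If $\kappa\ge2$, then (ii) gives another equilibrium, and two disjoint insulated sets that start on different factors never move. ∎

**Proof of Corollaries 1 and 2:** Suppose that $0<p_j<1$ for all $j$. Let $A$ be insulated, and let $i$ have the largest $p_i$ in $A$. We show that $A$ contains all of $i$'s debtors.

Bank $i$'s stand-alone net worth is zero at the score $s_i=\Phi^{-1}(p_i)$. If the common score of $A$ exceeds $s_i$ and outside scores are high, nobody defaults. So $\tau_i\le s_i$. If $i$ has a debtor $j\notin A$, fix a score at which $j$'s stand-alone net worth is negative. Then $i$'s loss on that debt is bounded away from zero, and $i$ defaults at common scores just above $s_i$. This is a contradiction.

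Under the hypothesis of Corollary 2, any two insulated sets must therefore intersect, so $\kappa=1$.

Under a common standard the argument applies to every member of $A$, so $A$ has no claims on other banks. Conversely, payments within a set without such claims do not depend on outside scores, so that set is insulated. Thus $\kappa$ is the number of strongly connected components with no claims on other components. This is one exactly when the network is rooted. With a common portfolio, all stand-alone net worths have the same sign, which gives the last statement of Corollary 1. ∎

**Proof of Proposition 2:** We use two facts about a standard Gaussian vector $Y$, in any dimension. For smooth Lipschitz $F$ (Pisier, 1986),
$$
\mathbb E|F(Y)-\mathbb EF(Y)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F(Y)\|. \tag{4}
$$
If $F$ is $\eta$-Lipschitz and $\Pr(F(Y)\le c)\ge1/2$, then for $\zeta>0$ (Borell, 1975),
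$$
\Pr(F(Y)\ge c+\zeta)\le\tfrac12e^{-\zeta^2/(2\eta^2)}. \tag{5}
$$

Fix a pure equilibrium in which no default probability exceeds $\Phi(\beta-z)$. Let $I=(\beta-z,\delta/2-z)$ in case (a) and $I=(\beta-z,\delta-z)$ in case (b). Fix $s_1<s_2$ in $I$. Constants $C_1,C_2,\dots$ depend only on $(\beta,\delta,z)$, as does the meaning of "small." We may assume that $\alpha$ is small and positive. Larger values are handled by enlarging $C$, and $\alpha=0$ by taking limits.

Call $j$ *vulnerable* if $t_j<\delta-z$. Since $z_j\le z$, a bank with $t_j<-z$ defaults. A vulnerable bank also defaults whenever one of its significant debtors does.

*Step 1: Banks with similar fates have similar portfolios.* Let $m_j=\mathbb E[Z1_{S_j}]$. It has nonnegative entries, because solvency is monotone in each factor. By Lemma 1, moving from $v_j$ to $u$ gains at least $\sigma_j(u-v_j)\cdot(m_j+b_j)$. Hence
$$
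m_j+b_j=\lambda_jv_j,\qquad\lambda_j=\|m_j+b_j\|. \tag{6}
$$

Choose $i$ to minimize $v_i\cdot\mathbf1$. Write
$$
v=v_i,\quad T=v\cdot Z,\quad Y=Z-Tv,\quad\rho_j=v\cdot v_j,\quad\eta_j=\|v_j-v\|=\sqrt{2(1-\rho_j)}.
$$
Then $T$ and $Y$ are independent, and $t_j=\rho_jT+v_j\cdot Y$ is nondecreasing in $T$.

Let $\varepsilon(s)$ be the probability, over $Y$, that $i$ defaults when $T=s$. This function is nonincreasing and equals one for $s<-z$. Also $\varepsilon(z)\Phi(z)\le\Phi(\beta-z)\le1/2$. Therefore
$$
\lambda_i\ge\mathbb E[T1_{S_i}]=\int_0^\infty s\,[\varepsilon(-s)-\varepsilon(s)]\,\varphi(s)\,ds\ge\varphi(z)\Big(1-\frac1{2\Phi(z)}\Big)>0.
$$
By Cauchy–Schwarz, $\|m_j-m_i\|\le\sqrt{\Pr(S_j\triangle S_i)}$. By the triangle inequality, $\lambda_i\eta_j\le2\|\lambda_jv_j-\lambda_iv\|$. So (6) gives
$$
\eta_j\le C_1\Big(\alpha+\sqrt{\Pr(S_j\triangle S_i)}\Big). \tag{7}
$$

*Step 2: Bank $i$'s fate is almost determined by its own score.* Put $w=\mathbf1/(v\cdot\mathbf1)$. Then $w\cdot v=1$ and $w\cdot v_j\ge1$ for all $j$. By (6),
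$$
(w-v)\cdot m_i=-(w-v)\cdot b_i\le v\cdot b_i\le\alpha.
$$
Define $\xi=(w-v)/\sqrt\alpha+\sqrt\alpha\,w/2$. Since $w\cdot m_i\le\alpha+v\cdot m_i\le2$, we have $\xi\cdot m_i\le2\sqrt\alpha$. For every $j$ and every unit vector $h$ orthogonal to $v$,
$$
\xi\cdot v_j\ge\frac{1-\rho_j}{\sqrt\alpha}+\frac{\sqrt\alpha}2\ge\eta_j\ge|h\cdot v_j|.
$$
So $1_{S_i}$, as a function of $Z$, is nondecreasing in every direction $\xi+h$.

Let $\psi$ be its convolution with a smooth, compactly supported probability density. Then $\psi$ is nondecreasing in the same directions, so $\|\nabla_Y\psi\|\le\xi\cdot\nabla\psi$. Apply (4) for fixed $T$ and integrate by parts:
$$
\mathbb E\big|\psi-\mathbb E[\psi\mid T]\big|\le\sqrt{\pi/2}\;\mathbb E[\xi\cdot\nabla\psi]=\sqrt{\pi/2}\;\mathbb E[(\xi\cdot Z)\psi].
$$
Shrinking the smoothing density to a point gives $\mathbb E|1_{S_i}-\Pr(S_i\mid T)|\le3\sqrt\alpha$. Conditioning on $Y$ and using Jensen's inequality,
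$$
\mathbb E\big|\Pr(S_i^c\mid Y)-\Pr(S_i^c)\big|\le3\sqrt\alpha.
$$
If $i$ defaults at $(s,Y)$, then $\Pr(S_i^c\mid Y)\ge\Phi(s)$. By Markov's inequality, for $s\in\{s_1,s_2\}$,
$$
\varepsilon(s)\le\frac{3\sqrt\alpha}{\Phi(s)-\Phi(\beta-z)}\le C_2\sqrt\alpha. \tag{8}
$$

*Step 3: All banks usually share that fate.* Let $G_s$ be the set of $Y$ for which, at $T=s$, every bank is both solvent and vulnerable. For $Y\in G_s$, nobody defaults if $T\ge s$. If $T<s$, everybody is vulnerable, so one default brings down all banks. Thus, if $\theta$ is the probability that some but not all banks default,
$$
\theta\le\Pr(G_s^c)\quad\text{for every }s. \tag{9}
$$
We show that $\Pr(G_s^c)\le C_3\sqrt\alpha$ for $s\in\{s_1,s_2\}$. Fix such an $s$ and set $T=s$. Since $s<0$, any bank $k$ defaults when $v_k\cdot Y<-z$. So, if $\rho_k<1$,
$$
\Pr(k\text{ defaults at }T=s)\ge\Phi\Big(-z\big/\sqrt{1-\rho_k^2}\Big). \tag{10}
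$$

*Case (a).* Call $j$ *close* if $\rho_js<\delta/2-z$. Bank $i$ is close. A close bank is vulnerable if $v_j\cdot Y\le\delta/2$, and it defaults if $v_j\cdot Y<-\delta/2$. A bank that is not close has $\rho_j\le(z-\delta/2)/|s|<1$. By (10), it defaults with probability at least some constant $c_0>0$.

List the banks, starting with $i$, so that each later bank is a significant debtor of an earlier one. Let $J$ be the longest initial segment of close banks. Let $E$ be the event that $|v_j\cdot Y|>\delta/2$ for some $j\in J$, and on $E$ consider the first such $j$.

The map $Y\mapsto-Y$ preserves $E$ and this first bank, and reverses the sign of its deviation. So with probability $\Pr(E)/2$, that bank defaults while all earlier banks are vulnerable. Its default then reaches $i$. Hence $\Pr(E)\le2\varepsilon(s)$.

If $J$ omits some bank, consider the first one omitted. Outside $E$ its default reaches $i$, so $c_0\le\Pr(E)+\varepsilon(s)\le3\varepsilon(s)$. For small $\alpha$ this contradicts (8). So $J$ contains all banks. Outside $E$ they are all vulnerable, and they are then all solvent if $i$ is. Hence $\Pr(G_s^c)\le3\varepsilon(s)$.

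*Case (b).* Put $\zeta=(\delta-z-s)/2$ and $\omega(\eta)=e^{-\zeta^2/(2\eta^2)}$, with $\omega(0)=0$. Bank $j$'s score is $s+|s|\eta_j^2/2+v_j\cdot Y$. So, when $\eta_j$ is small, $j$ fails to be vulnerable with probability at most $\omega(\eta_j)$.

List the banks, starting with $i$, so that each later bank has mutual significant debts with an earlier one. We prove by induction that $\eta_j\le B\alpha^{1/4}$, for a constant $B$ chosen below. Given $B$, taking $C$ large in hypothesis (b) makes $B\alpha^{1/4}$ small and ensures that
$$
n\,\omega(B\alpha^{1/4})\le\exp\Big[\alpha^{-1/2}\Big(C^{-1/2}-\frac{\zeta^2}{2B^2}\Big)\Big]\le\sqrt\alpha.
$$

Suppose the bound holds on the set $J$ of banks listed before $k$. Except with probability $(C_2+1)\sqrt\alpha$, all of $J$ is vulnerable and $i$ is solvent. On that event, all of $J\cup\{k\}$ is solvent. By (10), $\eta_k$ is then bounded by a function of $\alpha$ that tends to zero with $\alpha$.

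If in addition $k$ is vulnerable, the argument for (9) shows that the banks in $J\cup\{k\}$ share the same fate for every $T$. Therefore $\Pr(S_k\triangle S_i)\le(C_2+1)\sqrt\alpha+\omega(\eta_k)$, and (7) gives
$$
\eta_k\le C_4\Big(\alpha^{1/4}+\sqrt{\omega(\eta_k)}\Big),
$$
where $C_4$ does not depend on $B$. Since $\sqrt{\omega(\eta)}/\eta\to0$ as $\eta\to0$, we obtain $\eta_k\le2C_4\alpha^{1/4}$ for small $\alpha$. Taking $B=2C_4$ completes the induction. With $J$ equal to the set of all banks, we get $\Pr(G_s^c)\le(C_2+1)\sqrt\alpha$.

*Step 4: Sharpening the bounds.* Let $\eta=\max_j\eta_j$. By (7), (9) and Step 3, $\eta\le C_5\alpha^{1/4}$. So for small $\alpha$, all $\rho_j$ are at least $1/2$, and $G_{s_1}$ and $G_{s_2}$ each have probability at least $1/2$.

Let $s_0$ be the midpoint of $s_1$ and $s_2$, and put $\zeta_0=(s_2-s_1)/4$. Evaluate scores at $T=s_0$. Then
$$
\min_j(z_j+t_j)\ge\zeta_0\ \text{ on }G_{s_1},\qquad\max_jt_j\le\delta-z-\zeta_0\ \text{ on }G_{s_2}.
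$$
Both the minimum and the maximum are $\eta$-Lipschitz in $Y$. If the minimum is nonnegative and the maximum is below $\delta-z$, then $Y\in G_{s_0}$. So (5) and (9) give
$$
\theta\le e^{-\zeta_0^2/(2\eta^2)},
$$
with $\theta=0$ if $\eta=0$. By (7), $\eta\le C_1(\alpha+\sqrt\theta)$. Since $\eta$ is small, $C_1\sqrt\theta\le\eta/2$, and so $\eta\le2C_1\alpha$. This gives the stated bound on $\theta$. Finally, $v_j\cdot v_k=1-\|v_j-v_k\|^2/2\ge1-2\eta^2$ for all $j$ and $k$. ∎

**Proof of Proposition 3:** Call a portfolio *stationary* for $j$, given the others, if it satisfies (6). Best responses are stationary. We have $v_j\cdot m_j>0$, because $\Pr(S_j\mid t_j)$ increases from zero to one. So the map sending each $v_j$ to $(m_j+b_j)/\|m_j+b_j\|$ is continuous. The set of portfolios is homeomorphic to a simplex, and Brouwer's theorem gives a profile at which every bank is stationary.

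Take any convergent sequence of such profiles with $\alpha\to0$. At the limit, each $m_j$ is proportional to $v_j$. By Lemma 4, the holders of any extreme portfolio form an insulated set. By Corollary 1, all banks then hold one portfolio $v_0$. Thus default probabilities tend to $\Phi(-z)$, which proves the second claim.

It remains to show that stationary profiles are equilibria when $\alpha$ is small. Suppose instead that, along such a sequence, some Bank $j$ holds $u$ and has a best response $u'\ne u$. By Lemma 3, $v_0$ is the only best response at the limit, so $u'\to v_0$.

Let $S$ and $S'$ be $j$'s solvency events under $u$ and $u'$. Put $d=\|u-u'\|$ and $H=(u-u')\cdot Z/d$. Subtract the two versions of (6), whose multipliers $\lambda,\lambda'$ both tend to $\varphi(z)$, and take the inner product with $u-u'$. This gives
$$
\frac1d\,\mathbb E\big[|H|\,1_{S\triangle S'}\big]=\frac{\lambda+\lambda'}2\longrightarrow\varphi(z). \tag{11}
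$$
We show that the left-hand side is in fact at most $\varphi(z)/2+o(1)$.

Let $\bar u=(u+u')/2$ and $T=\bar u\cdot Z$. Let $Y$ be the component of $Z$ orthogonal to $\bar u$, which determines $H$. Write $R_j=D_j^L-D_j^A+\sigma_jL$, so that $L\ge0$ is nonincreasing in $T$. On $S\triangle S'$,
$$
|z+T-L|\le d|H|/2. \tag{12}
$$
So the set of $T$ with $(T,Y)\in S\triangle S'$ has measure $N(Y)\le d|H|$.

For bounded $Y$, every other bank's score is $(1+o(1))T+o(1)$. If $L>0$, one of these scores is below $-z$, so $T<-z+o(1)$ and all other banks are vulnerable. That default reaches $j$ along significant debts, so $L\ge\delta$, which eventually contradicts (12). Thus $L=0$ on $S\triangle S'$. In particular, $|z+T|\le d|H|/2$, and a fixed debtor $k$ of $j$ has $t_k\ge-z$.

Let $\eta$ be the length of the component of $v_k$ orthogonal to $\bar u$. Then $t_k=(1+O(\eta^2+d^2))T+v_k\cdot Y$. So on $S\triangle S'$,
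$$
z+T\ge-v_k\cdot Y-\varepsilon',\qquad0\le\varepsilon'=O(\eta^2+d^2).
$$
Applying this to $Y$ and to $-Y$ gives $N(Y)+N(-Y)\le d|H|+2\varepsilon'$. It also gives $N(Y)+N(-Y)\le d|H|$ whenever $|v_k\cdot Y|\ge d|H|/2+\varepsilon'$.

Pass to a subsequence on which $\eta^2/d$ either tends to zero or stays bounded away from zero. In the first case $\varepsilon'=o(d)$. In the second, $d+\varepsilon'=o(\eta)$ while $v_k\cdot Y/\eta$ is standard normal, so the last condition holds with probability tending to one. Either way,
$$
\frac{N(Y)+N(-Y)}d\le|H|+o(1)\quad\text{in probability.}
$$
The density of $T$ is bounded, and tends to $\varphi(z)$ on the relevant set. Moreover, $|H|N(Y)/d\le H^2$ is uniformly integrable. Since $Y$ and $-Y$ have the same distribution, the left-hand side of (11) is at most $\varphi(z)\,\mathbb E[H^2]/2+o(1)$. This contradicts (11). ∎

**Proof of Proposition 4:** We first show that caps bind. Fix $v_i$ and the other banks' choices, and let $S_i$ be the solvency event at share $q_i$. By Lemma 1, raising the share to $q_i'$ gains at least
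$$
e_i(q_i'-q_i)\,\mathbb E\big[(f(t_i)-1-r)1_{S_i}\big]\ge e_i(q_i'-q_i)(\mu-1-r)\Pr(S_i).
$$
The inequality holds because $f(t_i)$ and $\Pr(S_i\mid t_i)$ are both nondecreasing in $t_i$. All banks are solvent when all factors are large, so $\Pr(S_i)>0$. Hence every bank invests up to its cap, and the game reduces to the choice of portfolios.

(i) We have $p(q)<1$, since the expected return exceeds $D_0$. If $p(q)=0$, then nobody defaults and every profile of portfolios is an equilibrium. Otherwise $q>0$ and there is a common standard. By Lemma 2, perfect correlation is an equilibrium. By Corollary 1, each bank defaults with probability exactly $p(q)$ in every equilibrium. In both cases welfare is $\sum_iW_i(q)$.

(ii) Under any dependence structure, Bank $i$ defaults with probability at least $p(q_i)$. So welfare is at most $\sum_iW_i(q_i)$. If $\chi_i/e_i$ is constant, the functions $W_i$ are proportional and have a common maximizer. By (i), that cap attains the bound.

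(iii) Consider the complete network in which every interbank debt exceeds $\max_ie_i\cdot\sup f$. Any default then brings down all banks. If $q$ is the largest cap, every bank defaults with probability at least $p(q)$, and earns at most the expected return from share $q$. Welfare is therefore at most $\sum_iW_i(q)$. ∎
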